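\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{\bf Distributed Density Filtering over Sparse Proximity Networks:\\ Exact Error Exponents and Three Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies how accurately the agents of a swarm can estimate their time-varying density when they communicate only on meeting. The stability theorem of Zheng and Lin for distributed density filters requires a connected network and assumed bounds on the Riccati operators, and it omits the sampling noise. We present a filter whose guarantees include the noise and need neither hypothesis. We then consider $N$ independent agents in a cube of dimension at least two, with known bounded drift, constant isotropic diffusion and a bounded initial density. Links have no delay or bandwidth limit, and their range is so short that the encounter rate is asymptotic to $\beta\log N$. In this setting we determine the optimal exponent of the squared error, in a local minimax sense, under three criteria. For a typical agent it is $\min\{1,\beta\int_0^t\max_xp\}$. In mean square it is $\min\{1,\beta\int_0^t\min_xp\}$. For the worst agent it is an explicit combination of the two integrals. Our filter comes arbitrarily close to all three exponents, and no protocol exceeds them. This gives three sharp thresholds for centralized accuracy.
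\end{abstract}

\section{Introduction}
Density feedback is a common way to steer a large swarm. To implement it without a central station, every agent must estimate the global density from its own state and the messages it receives. Mobile agents usually have a short communication range. Their network is then disconnected, and it is generated by the very positions whose distribution is to be estimated.

Zheng, Han and Lin \cite{zhl} built a centralized density filter from the Fokker--Planck equation, kernel density estimation (KDE) and an infinite-dimensional Kalman filter. Zheng and Lin \cite{zl} decentralized it by dynamic average consensus. Their main theorem states that, on connected networks and under assumed operator bounds, the local filter is locally input-to-state stable (LISS) and stays close to the centralized one. The journal version \cite{tac} adds well-posedness and gradient estimates, and \cite{dmd} uses consensus on kernels for decentralized control. These results do not identify the best accuracy that a moving network permits. Musco, Su and Lynch \cite{msl} work with encounters only, but estimate a single number, the density of a uniform population.

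A separate literature studies the spreading of a message among random walkers or Brownian particles \cite{psss,pppu,lam}. Below percolation, the broadcast times in \cite{pppu,lam} are tight up to polylogarithmic factors for uniformly distributed agents. In dimension three, the lattice analogue of our regime lies in the window that \cite{lam} leaves out. Exact constants are known for models without geometry \cite{janson,crrz}, where typical and worst vertices have different thresholds. In our problem the constants decide the power of $N$ in the error. Moreover, the density is neither uniform nor stationary, and the data reaching an agent form a biased sample.

Our contribution is threefold. (i) We present a distributed filter that removes this bias. If the transition density is bounded above and below, its error and its distance to the centralized version obey finite-sample bounds on every state-dependent network. (ii) For isotropic reflected diffusions in a cube, with ideal links and encounter rate $\beta\log N$, we find the optimal error exponents for a typical agent, in mean square, and for the worst agent. This is the main result. (iii) In that setting, the three conclusions of \cite{zl} hold with explicit rates once our estimate is used as the observation in their Kalman equations.

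Several tools are borrowed. The weights are inverse-probability weights \cite{ht}, and division by a transition density appears in regenerative simulation \cite{mty}. The lower bound combines Le Cam's method \cite{tsy} with the rectangle property of communication protocols \cite{bjks}. The encounter rate is Smoluchowski's, and Green function arguments for it are familiar from kinetic limits \cite{szn,hr}. Growth along a most favorable path is a standard idea in reaction--diffusion theory \cite{fre}.

Section \ref{s:pre} collects preliminaries, and Section \ref{s:prob} states the problem. Section \ref{s:rev} recalls the theorem of \cite{zl}. Section \ref{s:main} presents the filter and proves its stability and optimality. Section \ref{s:ex} gives an example, and Section \ref{s:con} concludes. The spreading of information is analyzed in the Appendices.

\section{Preliminaries}\label{s:pre}
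\subsection{Notation and concentration inequalities}
We write $\|\cdot\|$ for the $L^2(\Omega)$ norm and the induced operator norm. Constants $c,C>0$ may change from line to line and depend on fixed parameters, but never on $N$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-L})$ for every $L$. We say that $A$ implies $B$ w.o.p.\ if $A^c\cup B$ holds w.o.p.

If $\xi_1,\dots,\xi_m\ge0$ are adapted and $\E[\xi_j^2\mid\text{past}]\le\varsigma^2$, then
\begin{equation}\label{e:mart}
\PP\Big(\sum_j\big(\E[\xi_j\mid\text{past}]-\xi_j\big)\ge z\Big)\le e^{-z^2/(2m\varsigma^2)},\qquad z>0.
\end{equation}
As in \cite{mau}, this follows by iterating $\E[e^{-\theta\xi_j}\mid\text{past}]\le\exp(-\theta\E[\xi_j\mid\text{past}]+\theta^2\varsigma^2/2)$. We also use Hoeffding's inequality and Chernoff's bound: a sum of independent indicators with mean at least $m$ is below $m-z$ with probability at most $e^{-z^2/(2m)}$. Finally, independent centered vectors $\zeta_1,\dots,\zeta_m$ in the unit ball of a Hilbert space satisfy $\PP(\|\sum\zeta_j\|>z\sqrt m)\le2e^{-z^2/2}$ \cite{pin}. Hence
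\begin{equation}\label{e:pin}
\Big(\E\big\|\textstyle\sum_j\zeta_j\big\|^\nu\Big)^{1/\nu}\le C\sqrt{\nu m},\qquad\nu\ge2.
\end{equation}

\subsection{Reflected diffusions in a cube}\label{s:heat}
Consider $dX=v(X,t)dt+\sqrt{2D}\,dB$, normally reflected in $\Omega=[0,1]^n$, with $v$ bounded and measurable. It is the image of a diffusion in $\mathbb R^n$ with bounded drift under the map that folds $\mathbb R^n$ onto $\Omega$. Let $q(s,x;t,y)$ be its transition density and $U(t,s)$ the induced evolution of densities. We use four classical facts, the first two for $t-s$ in a bounded range.
\begin{itemize}
\item[(H1)] With $u=t-s$, we have $cu^{-n/2}e^{-C|x-y|^2/u}\le q\le Cu^{-n/2}e^{-c|x-y|^2/u}$.
\item[(H2)] For some $\alpha\in(0,1)$, the $\alpha$-H\"older norm of $q$ in all its variables on $\{t-s\ge u\}$ is at most $Cu^{-C}$.
\item[(H3)] On any time interval $[s,t]$ with $s>0$, the process stays within any given distance of any given continuous path in $\Omega$ with positive probability.
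\item[(H4)] $U(t,0)$ is injective on $L^2(\Omega)$.
\end{itemize}
Facts (H1) and (H2) are the Aronson--Nash estimates \cite{aro}, summed over reflections. Fact (H3) follows from Girsanov's theorem. Fact (H4) is backward uniqueness \cite{ghi}: if $A_0$ is positive and self-adjoint on $\mathsf H$, $\mathsf V=D(A_0^{1/2})$, and $w\in L^\infty(0,t;\mathsf V)\cap L^2(0,t;D(A_0))$ satisfies $\|\dot w+A_0w\|_{\mathsf H}\le C\|w\|_{\mathsf V}$ and $w(t)=0$, then $w\equiv0$. Take $\mathsf H=(H^1)^*$, $\mathsf V=L^2$ and $A_0=I-D\Delta$ with Neumann conditions.

\section{Problem formulation}\label{s:prob}
The agents $i\in V=\{1,\dots,N\}$ move independently in a bounded domain $\Omega\subset\mathbb R^n$ of unit volume with reflecting boundary, according to the known dynamics
\[
dX^i_t=v(X^i_t,t)\,dt+\sigma(X^i_t,t)\,dB^i_t.
\]
Their initial states are drawn independently from an unknown density $p_0$. Denote by $\QQ$ the law of one path, and define $q$ and $U$ as above. The density $p(t)=U(t,0)p_0$ solves the Fokker--Planck equation $\dot p=\mathcal A(t)p$. The links $E(t)$ of the communication graph are a measurable function of $t$ and the current states.

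\begin{definition}
Agent $j$ \emph{reaches} $i$ during $[s,t]$ if there are distinct agents $j=j_0,\dots,j_m=i$, $m\ge0$, and times $s\le u_1\le\dots\le u_m\le t$ with $(j_{l-1},j_l)\in E(u_l)$. The set of such $j$ is $S_i(s,t)$.
\end{definition}

Stability will need only the first of the following assumptions.

\begin{assumption}\label{a:1}
There are $\tau,a,b>0$ such that $a\le q(s,x;s+\tau,y)\le b$ for all $s,x,y$.
\end{assumption}

The same bounds then hold over longer times. Each period $\tau$ contracts the total variation of a signed measure $\mu$ of zero mass by the factor $1-a$. Hence, for some $\lambda>0$,
\begin{equation}\label{e:doe}
\|U(t,s)\mu\|_\infty\le Ce^{-\lambda(t-s)}|\mu|(\Omega),\qquad t\ge s+\tau.
\end{equation}

Let $\Gamma$ be the radial fundamental solution of $-2D\Delta$. For a communication radius $r$, define
\[
c_r=\frac1{\Gamma(r)}=\begin{cases}4\pi D/\log(1/r),&n=2,\\ 2D(n-2)|\mathbb S^{n-1}|\,r^{n-2},&n\ge3,\end{cases}
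\qquad\kappa=Nc_r.
\]
We call $\kappa$ the \emph{encounter rate}.

\begin{assumption}\label{a:2}
The dynamics are those of Section \ref{s:heat}, $n\ge2$, and $p_0$ is bounded. Two agents are linked, or \emph{meet}, when their distance is at most $r=r_N$. Moreover, $\kappa/\log N\to\beta\in(0,\infty)$.
\end{assumption}

By (H1), Assumption \ref{a:2} implies Assumption \ref{a:1} for every $\tau$. It also makes $p$ bounded and, away from time $0$, H\"older continuous and bounded below. Since $Nr^n\to0$, a given agent has no neighbor at a given time with probability tending to one.

A protocol is \emph{admissible} if the output of agent $i$ at time $t$ is a function of
\[
\mathcal D_i=\big(S_i(0,t),\,(X^j)_{j\in S_i(0,t)}\big)
\]
and of randomness independent of the paths. This covers every causal protocol, with messages of any size, including protocols that learn from the absence of meetings.

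\begin{problem}
Find the smallest error in estimating $p(t)$ that an admissible protocol can achieve, and design a filter that achieves it.
\end{problem}

We use three criteria. For random variables $Z_i\ge0$ depending on $N$, we write:
\begin{itemize}
\item $Z_i=O_1(\epsilon_N)$ if $Z_i/\epsilon_N$ is bounded in probability for fixed $i$ (typical agent);
\item $Z_i=O_2(\epsilon_N)$ if $\E Z_i=O(\epsilon_N)$ (mean);
\item $Z_i=O_3(\epsilon_N)$ if $\max_iZ_i/\epsilon_N$ is bounded in probability (worst agent).
\end{itemize}

\section{Review of consensus-based density filters}\label{s:rev}
In \cite{zl}, agent $i$ constructs an observation $y_i$ by consensus on the local kernels and runs
\begin{equation}\label{e:kal}
\dot{\check p}_i=\mathcal A\check p_i+\cL_i(y_i-\check p_i),\qquad
\dot\cP_i=\mathcal A\cP_i+\cP_i\mathcal A^*-\cP_i\cR_i^{-1}\cP_i,
\end{equation}
where $\cL_i=\cP_i\cR_i^{-1}$ and $\cR_i=\bar k\operatorname{diag}(y_i)$. The centralized operators $\cP,\cL,\cR$ are defined likewise from the global KDE $y$.

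\begin{theorem}[{\cite[Theorem 3]{zl}}]\label{t:zl}
Suppose that the consensus graphs are strongly connected and weight-balanced. Suppose also that $\cR^{-1},\cR_i^{-1},\cP^{-1},\cP_i^{-1}$ lie between $cI$ and $CI$ at all times. Then (i) the noise-free estimation error, (ii) $\cP_i-\cP$, and (iii) $\cL_i-\cL$ are LISS.
\end{theorem}

\begin{remark}
The connectivity hypothesis fails under Assumption \ref{a:2}. The operator hypothesis must also be avoided. Since $\mathcal A^*1=0$, it gives $\frac d{dt}\langle\cP1,1\rangle\le-c\langle\cP1,1\rangle^2$, which is incompatible with $\cP\ge C^{-1}I$ on an infinite horizon. We do not use Theorem \ref{t:zl}.
\end{remark}

\section{Distributed density estimation}\label{s:main}
In this section we design the filter, bound its error by the number of records received, and determine how many records a proximity network delivers. We then show that no protocol does better.

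At time $\tau$, agent $j$ forms the record $(j,X^j_0,w_j)$, where
\[
w_j=1/q(0,X^j_0;\tau,X^j_\tau).
\]
From then on, linked agents share all the records they hold. With $z_j(t)=q(0,X_0^j;t,\cdot)$, the local filter and its centralized version are
\begin{equation}\label{e:filter}
\hat p_i(t)=\frac{\sum_{j\in S_i(\tau,t)}w_jz_j(t)}{\sum_{j\in S_i(\tau,t)}w_j},\qquad
\hat p(t)=\frac{\sum_{j\in V}w_jz_j(t)}{\sum_{j\in V}w_j}.
\end{equation}
Both are probability densities with values in $[a,b]$. Between receptions, $\dot{\hat p}_i=\mathcal A\hat p_i$. At a reception, $\hat p_i$ moves toward the weighted mean of the new $z_j$, with gain equal to their share of the total weight.

Let $\cG_s$ be generated by all the paths on $[s,\infty)$, and write $\|Z\|_{(\nu)}=\E[\|Z\|^\nu\mid\cG_\tau]^{1/\nu}$.

\begin{theorem}\label{t:any}
Under Assumption \ref{a:1}, for every state-dependent network, $t\ge\tau$ and $\nu\ge2$, we have, with $S=S_i(\tau,t)$,
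\[
\|\hat p_i(t)-p(t)\|_{(\nu)}^2\le\frac{C\nu e^{-2\lambda t}}{|S|},\qquad
\|\hat p_i(t)-\hat p(t)\|_{(\nu)}^2\le C\nu e^{-2\lambda t}\Big(\frac1{|S|}-\frac1N\Big).
\]
The first bound also holds for $\hat p$, with $S=V$. The constants depend only on $\tau,a,b$.
\end{theorem}

\begin{proof}
Given $\cG_\tau$, the set $S$ is fixed and the $X^j_0$ are independent with densities $p_0(x)q(0,x;\tau,X^j_\tau)/p(X^j_\tau,\tau)$. Hence
\[
\E[w_j(z_j(t)-p(t))\mid\cG_\tau]=\frac1{p(X^j_\tau,\tau)}\int p_0(x)\big(q(0,x;t,\cdot)-p(t)\big)dx=0.
\]
Put $Z_J=\sum_{j\in J}w_j(z_j-p)$ and $W_J=\sum_{j\in J}w_j\in[|J|/b,|J|/a]$. By \eqref{e:pin} and \eqref{e:doe}, $\|Z_J\|_{(\nu)}^2\le C\nu e^{-2\lambda t}|J|$ for every $\cG_\tau$-measurable $J$. The first bound follows from $\hat p_i-p=Z_S/W_S$. For the second, let $m=|S|$ and use
\[
\hat p_i-\hat p=\frac{W_{S^c}}{W_SW_V}Z_S-\frac{Z_{S^c}}{W_V},\qquad
\frac{(N-m)^2}{mN^2}+\frac{N-m}{N^2}=\frac1m-\frac1N.\qedhere
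\]
\end{proof}

The size of $S_i$ is governed by
\[
\Lambda^+(s,t)=\int_s^t\max_xp(x,u)\,du,\qquad\Lambda^-(s,t)=\int_s^t\min_xp(x,u)\,du.
\]
For a path $x$, let $H_{[s,t]}(x)$ be the $\QQ$-probability of meeting $x$ during $[s,t]$.

\begin{theorem}\label{t:spread}
Under Assumption \ref{a:2}, fix $0<s<t$ and $\eta>0$.
\begin{itemize}
\item[(i)] For $0<\tau<s$ and large $N$,
\[
\PP\Big(|S_i(\tau,t)|<\min\{N^{\beta\Lambda^+(\tau,s)-\eta},\,N(1-\kappa^{-2})\}\Big)\le N^{-\beta\Lambda^-(s,t)+\eta}.
\]
\item[(ii)] $\E|S_i(0,t)|\le N^{\beta\Lambda^+(0,t)+o(1)}$.
\item[(iii)] Suppose $\eta<\beta\Lambda^-(s,t)$. Let $\cE_i$ be the event that $i$ meets nobody during $[s,t]$ and $|H_{[s,t]}(X^i)/c_r-\Lambda^-(s,t)|\le\eta/\beta$. Then
\begin{gather*}
\PP(\cE_i)\ge N^{-\beta\Lambda^-(s,t)-\eta-o(1)},\qquad
\E\big[|S_i(0,t)|\,\big|\,\cE_i\big]\le N^{\beta\Lambda^+(0,s)+2\eta+o(1)},\\
\PP(\cE_1\cap\cE_2)\le(1+o(1))\PP(\cE_1)^2+N^{-1+2\eta+o(1)}\PP(\cE_1).
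\end{gather*}
\end{itemize}
\end{theorem}

\begin{proof}
See the Appendices.
\end{proof}

The next lemma shows that $|S_i|$ also limits what any protocol can learn.

\begin{lemma}\label{l:kl}
On the proximity network, let the paths be independent, with laws $\QQ_j$ under $\PP$ and $(1+f_j)\QQ_j$ under $\PP'$, where $|f_j|\le\epsilon\le1/2$. Then the laws of $\mathcal D_i$ satisfy $\mathrm{KL}(\PP_{\mathcal D_i}\|\PP'_{\mathcal D_i})\le2\epsilon^2\,\E|S_i(0,t)|$.
\end{lemma}

\begin{proof}
Write $S=S_i(0,t)$. For $I\ni i$, we have $S=I$ exactly when every member of $I$ reaches $i$ within $I$ and no $l\notin I$ reaches $i$ within $I\cup\{l\}$. For sufficiency, consider the last agent outside $I$ on a chain ending at $i$. The first condition involves only $X^I$. The second has the form $X^l\in A_l(X^I)$, separately for each $l\notin I$. Thus the likelihood ratio of $\mathcal D_i$ is $\prod_j(1+\xi_j)$, where
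\[
\xi_j=\E[f_j(X^j)\mid\mathcal D_i]=\begin{cases}f_j(X^j),&j\in S,\\ \QQ_j[f_j\mid A_j(X^S)],&j\notin S.\end{cases}
\]
Since $\E\xi_j=0$ and $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the divergence is at most $\sum_j\E\xi_j^2$.

On $\{j\notin S\}$, deleting agent $j$ does not change $\mathcal D_i$. On this event, therefore, $\operatorname{sign}\xi_j$ equals a variable $\zeta\in[-1,1]$ that depends only on the other paths. As $\E[\zeta f_j(X^j)]=0$,
\[
\E[|\xi_j|;j\notin S]=\E[\zeta f_j;j\notin S]=-\E[\zeta f_j;j\in S]\le\epsilon\,\PP(j\in S).
\]
Using $|\xi_j|\le\epsilon$, we get $\E\xi_j^2\le2\epsilon^2\PP(j\in S)$. Now sum over $j$.
\end{proof}

Fix $t>0$ and let $s_*=\min\{s\in[0,t]:\beta\Lambda^-(s,t)\le1\}$. Define
\begin{equation}\label{e:gamma}
\gamma_1=\beta\Lambda^+(0,t),\qquad\gamma_2=\beta\Lambda^-(0,t),\qquad\gamma_3=\beta\Lambda^+(0,s_*).
\end{equation}
Our main result is that $\min\{1,\gamma_k\}$ is the optimal exponent for the $k$-th criterion.

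\begin{theorem}\label{t:main}
Under Assumption \ref{a:2}, fix $\eta>0$ and $\tau\in(0,t)$ with $\beta\Lambda^+(0,\tau)\le\eta/2$. For each $k\in\{1,2,3\}$, we have:
\begin{itemize}
\item[(i)] $\|\hat p_i(t)-p(t)\|^2=O_k\big(N^{-1}+N^{-\gamma_k+\eta}\big)$.
\item[(ii)] $\|\hat p_i(t)-\hat p(t)\|^2=O_k\big((N\log N)^{-1}+N^{-\gamma_k+\eta}\big)$.
\item[(iii)] There are $c>0$ and densities $p_0'=(1+o(1))p_0$, with $o(1)$ uniform on $\Omega$, with the following property. Let $\epsilon_N=c(N^{-1}+N^{-\gamma_k-\eta})$. For large $N$, the squared $L^2$ errors $e_i$ at time $t$ of any admissible protocol satisfy, under at least one of $p_0$ and $p_0'$,
\[
\PP(e_i\ge\epsilon_N)\ge\tfrac15\ \ (k=1),\qquad\E e_i\ge\epsilon_N\ \ (k=2),\qquad\PP(\max_ie_i\ge\epsilon_N)\ge\tfrac15\ \ (k=3).
\]
\end{itemize}
Statements (i) and (ii) also hold along every sequence of initial densities $(1+o(1))p_0$ with uniform $o(1)$.
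\end{theorem}

\begin{proof}
(i) Theorem \ref{t:any} gives $\E\|\hat p-p\|^2\le C/N$, so (i) follows from (ii).

(ii) Let $S_i=S_i(\tau,t)$ and $\Delta_i=1/|S_i|-1/N$. Note that $\Delta_i\le2/(N\kappa^2)$ if $|S_i|\ge N(1-\kappa^{-2})$. We claim that
\begin{equation}\label{e:delta}
\Delta_i=O_k\big(N^{-1}\kappa^{-2}+N^{-\gamma_k+3\eta/4}\big).
\end{equation}
This implies (ii) by Theorem \ref{t:any}. For $k=1,2$ take $\nu=2$. For $k=3$ take $\nu=\log N$ and bound the maximum of the $\nu$-th powers by their sum, which costs a factor $C\log N$ in total.

To prove \eqref{e:delta}, we apply Theorem \ref{t:spread}(i) with a small parameter $\eta'$. For $k=1$, take $s$ close to $t$ and $\eta'<\beta\Lambda^-(s,t)$. For $k=3$, the claim is trivial if $s_*\le\tau$, because then $\gamma_3\le\eta/2$. Otherwise take $s$ slightly below $s_*$ and $\eta'<\beta\Lambda^-(s,t)-1$, and use a union bound over $i$.

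For $k=2$, choose $\tau=s_0<\dots<s_L=t$ with $\beta\Lambda^+(s_{l-1},s_l)\le\eta'$, and put
\[
M_l=\min\{N^{\beta\Lambda^+(\tau,s_l)-\eta'},N(1-\kappa^{-2})\}.
\]
Then $M_0<1$. The event $M_{l-1}\le|S_i|<M_l$ contributes to $\E\Delta_i$ at most
\[
N^{-\beta\Lambda^+(\tau,s_{l-1})+\eta'}\,N^{-\beta\Lambda^-(s_l,t)+\eta'}\le N^{-\beta\Lambda^-(\tau,t)+3\eta'}.
\]
The event $|S_i|\ge M_L$ contributes at most the same amount plus $2/(N\kappa^2)$. Taking $\eta'=\eta/12$ proves \eqref{e:delta}.

(iii) Fix $f$ with $|f|\le1$, $\int fp_0=0$ and $fp_0\ne0$. By (H4), $\varrho=\|U(t,0)(fp_0)\|>0$. Let $\PP'$ correspond to $p_0'=(1+\epsilon f)p_0$. The two densities at time $t$ are at distance $\epsilon\varrho$. Say that an agent \emph{fails} if its error is at least $\epsilon\varrho/2$. Every output is a failure under at least one hypothesis.

First take $\epsilon^2=\frac14N^{-\min\{1,\gamma_1+\eta\}}$. By Lemma \ref{l:kl} and Theorem \ref{t:spread}(ii), the divergence is at most $1/2$. By Pinsker's inequality, so is the total variation distance. Hence $i$ fails with probability at least $1/4$ under one hypothesis. This settles $k=1$. Since $\gamma_k\le\gamma_1$, it also settles $k=2,3$ when $\gamma_k+\eta\ge1$.

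For the remaining cases, fix $s\in(0,t)$ and a small $\eta'$. Let $\cE_i$ be the event of Theorem \ref{t:spread}(iii) with parameter $\eta'$, defined using $p_0$ under both hypotheses. Take
\[
\epsilon^2=N^{-\beta\Lambda^+(0,s)-3\eta'}.
\]
For a path $x$ allowed by $\cE_i$, let $\bar f(x)$ be the $\QQ$-mean of $f(X_0)$ given that $X$ avoids $x$ during $[s,t]$. Since $f(X_0)$ is centered, $|\bar f(x)|\le2H_{[s,t]}(x)\le Cc_r$. Therefore
\begin{equation}\label{e:tilt}
\frac{\PP'(X^i\in dx,\cE_i)}{\PP(X^i\in dx,\cE_i)}=(1+\epsilon f(x_0))(1+\epsilon\bar f(x))^{N-1}=1+O(\epsilon\kappa)=1+o(1).
\end{equation}
The same computation with two paths gives $\PP'(\cE_1\cap\cE_2)\le(1+o(1))\PP(\cE_1\cap\cE_2)$.

Given $X^i=x$ and $\cE_i$, the other paths are independent under both hypotheses. Each has likelihood ratio $(1+\epsilon f)/(1+\epsilon\bar f(x))$, which is within $4\epsilon$ of $1$. Apply Lemma \ref{l:kl} to these conditional laws and average over $x$. The mean divergence is at most $32\epsilon^2\E[|S_i(0,t)|\mid\cE_i]\to0$. Together with \eqref{e:tilt}, this shows that the two laws of $\mathcal D_i$ given $\cE_i$ are at total variation distance $o(1)$. Thus, uniformly over agents and protocols,
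\begin{equation}\label{e:two}
\PP(\cE_i,\ i\text{ fails})+\PP'(\cE_i,\ i\text{ fails})\ge(1-o(1))\,\PP(\cE_i).
\end{equation}

For $k=2$, \eqref{e:two} gives $\E e_i\ge N^{-\beta\Lambda^+(0,s)-\beta\Lambda^-(s,t)-5\eta'}$ under one hypothesis. This exceeds $N^{-\gamma_2-\eta}$ when $s$ and $\eta'$ are small.

For $k=3$, take $s$ slightly above $s_*$ and $3\eta'<1-\beta\Lambda^-(s,t)$, in such a way that $\epsilon^2\ge N^{-\gamma_3-\eta}$. Let $Z=\sum_i1_{\cE_i}$ and $z=N\PP(\cE_1)$, and let $Z'\le Z$ count the failing agents for which $\cE_i$ occurs. By Theorem \ref{t:spread}(iii), $\E Z^2\le(1+o(1))z^2$ under both hypotheses. By \eqref{e:two}, $\E Z'\ge(\frac12-o(1))z$ under one of them. The Cauchy--Schwarz inequality gives $\PP(Z'>0)\ge\frac14-o(1)$ under that hypothesis.

For the last assertion, note that such a change of $p_0$ multiplies $p$ and $\QQ$ by $1+o(1)$ uniformly. The constants in the Appendices are then uniform, and the same path $\omega$ can be used in Lemma \ref{l:sharp}. The proofs of (i) and (ii) apply unchanged.
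\end{proof}

We now recover the three conclusions of Theorem \ref{t:zl}, with \eqref{e:filter} in place of the consensus and KDE observations.

\begin{corollary}\label{c:kal}
In the setting of Theorem \ref{t:main}, run \eqref{e:kal} for times $u\ge t$ with $y_i=\hat p_i$, $y=\hat p$, a fixed $\bar k>0$ and $\check p_i(t)=y_i(t)$. Start all the Riccati equations from a fixed $\cP_0\ge0$ that has a bounded kernel and satisfies $\cP_01=0$. Then $\|\check p_i(u)-p(u)\|^2$ obeys the bounds in Theorem \ref{t:main}(i), while $\|\cP_i(u)-\cP(u)\|^2$ and $\|\cL_i(u)-\cL(u)\|^2$ obey those in (ii). Each bound holds with an extra factor $e^{-2\lambda(u-t)}$ and with constants independent of $u$.
\end{corollary}

\begin{proof}
The operator $\cP_0^{1/2}$ is bounded from $L^1$ to $L^2$, hence from $L^2$ to $L^\infty$, and its range consists of functions of zero mass. By (H1) and \eqref{e:doe}, $\cB(u)=U(u,t)\cP_0^{1/2}$ has norm at most $Ce^{-\lambda(u-t)}$ from $L^2$ to $L^\infty$. Put $\cJ_i(u)=\int_t^u\cB^*\cR_i^{-1}\cB\,ds$ and $e(u)=U(u,t)(y_i(t)-p(t))$. Substitution shows that the mild solution of \eqref{e:kal} is
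\[
\cP_i=\cB(I+\cJ_i)^{-1}\cB^*,\qquad
\check p_i-p=e+\cB(I+\cJ_i)^{-1}\int_t^u\cB^*\cR_i^{-1}(y_i-p-e)\,ds.
\]
We have $\|(I+\cJ_i)^{-1}\|\le1$. Since $a\le y_i,y\le b$, we also have $\|(\cR_i^{-1}-\cR^{-1})\cB\|\le Ce^{-\lambda(u-t)}\|y_i-y\|$. Hence
\begin{align*}
\|\check p_i-p\|&\le Ce^{-\lambda(u-t)}\Big(\|y_i(t)-p(t)\|+\int_t^ue^{-\lambda(s-t)}\|y_i-p\|\,ds\Big),\\
\|\cP_i-\cP\|&\le Ce^{-\lambda(u-t)}\int_t^ue^{-\lambda(s-t)}\|y_i-y\|\,ds,\\
\|\cL_i-\cL\|&\le C\|\cP_i-\cP\|+Ce^{-\lambda(u-t)}\|y_i-y\|.
\end{align*}
Apply Minkowski's inequality and Theorem \ref{t:any}, noting that $S_i(\tau,s)\supset S_i(\tau,t)$ for $s\ge t$. Then conclude from \eqref{e:delta} as before.
\end{proof}

\begin{remark}
Let $s^\circ$ solve $\Lambda^+(0,s^\circ)=\Lambda^-(s^\circ,t)$. The exponent $\gamma_k$ crosses $1$ at
\[
\beta_1=\frac1{\Lambda^+(0,t)},\qquad\beta_2=\frac1{\Lambda^-(0,t)},\qquad\beta_3=\frac1{\Lambda^-(s^\circ,t)}.
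\]
For $\beta>\beta_k$ and small $\tau$, the local filter has squared error $O_k(1/N)$, and its squared distance to the centralized filter is of smaller order. For $\beta<\beta_k$, every protocol loses a power of $N$. We have $\beta_1\le1/t\le\beta_2<\beta_3$, and all three thresholds differ unless $p\equiv1$ on $[0,t]$. Records multiply fastest where the swarm is densest, which explains $\Lambda^+$. The mean-square error is dominated by rare agents that stay alone where the swarm is thinnest, which explains $\Lambda^-$.
\end{remark}

\section{An example}\label{s:ex}
Let $v=0$ and $p_0=1+\theta\cos\pi x_1$ with $0<\theta<1$. Then $p(x,u)=1+\theta e^{-\pi^2Du}\cos\pi x_1$, and $\Lambda^\pm(0,s)=s\pm m(s)$ with $m(s)=\theta(1-e^{-\pi^2Ds})/(\pi^2D)$. We obtain $s^\circ=(t-m(t))/2$ and
\[
\beta_1=\frac1{t+m(t)},\qquad\beta_2=\frac1{t-m(t)},\qquad\beta_3=\frac1{s^\circ+m(s^\circ)}.
\]
Thus a less uniform swarm helps the typical agent and harms the mean-square error. For $n=3$, the critical radii are $r\sim\beta_k\log N/(8\pi DN)$. They are far below the radius of order $(\log N/N)^{1/3}$ at which the graph becomes connected.

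\section{Conclusion}\label{s:con}
We have presented a distributed density filter that needs no connectivity hypothesis. For isotropic reflected diffusions in a cube with a logarithmic encounter rate, it comes arbitrarily close to the optimal error exponent under three criteria, each with its own sharp threshold. The thresholds are asymptotic and assume links without delay or bandwidth limit. The constants in Theorem \ref{t:any} are large when $D\tau$ is small. Anisotropic diffusion, limited bandwidth and the finer behavior at $\beta=\beta_k$ are not treated here.

\section*{Appendices: information spreading by encounters}
Assumption \ref{a:2} is in force and all times lie in $[0,t]$. Put $\rho=N^{-1/n}$. Since $\kappa\sim\beta\log N$, we have $r\ll\rho$, $c_r\Gamma(\rho)\le C\rho$ and $r^n\le Cc_r\rho$. Every power of $\kappa$ is negligible against every positive power of $N$.

\subsection*{A. Meetings of two agents}
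\begin{lemma}\label{l:meet}
Let $X$ be an agent started at time $s$ from an arbitrary point, and let $Y$ be an independent agent with law $\QQ$. Let $T$ be their first meeting time in $[s,\infty)$. For $s\le s'\le t$,
\begin{equation}\label{e:m1}
\PP(T\le s')\le c_r\big(\Lambda^+(s,s')+C\rho\big).
\end{equation}
If $s$ is bounded away from $0$ and $F\ge0$ has H\"older norm $\|F\|_\alpha$ on $[s,s']\times\Omega$, then
\begin{align}
\PP(T\le s')&\le c_r\Big(\E\int_s^{s'}p(X_u,u)\,du+C\rho^\alpha\Big),\label{e:m2}\\
\E[F(T,Y_T);T\le s']&\ge c_r\Big(\E\int_s^{s'}F(u,X_u)p(X_u,u)\,du-C\|F\|_\alpha\rho^{\alpha/3}\Big).\label{e:m3}
\end{align}
\end{lemma}

\begin{proof}
Rescale a fixed smooth radial probability density to a density $K_\rho$ supported in the ball of radius $\rho$, and let $\psi=\Gamma-\Gamma*K_\rho$. By Newton's theorem, $\psi$ is radial, nonnegative and nonincreasing, and it vanishes outside that ball. Away from the origin, $2D\Delta\psi=K_\rho$. By scaling, $\int\psi=C\rho^2$, $\int|\nabla\psi|=C\rho$ and $c_r\psi(r)=1+O(\rho)$.

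Define $\Psi(x,y)=\sum_R\psi(x-Ry)$ and $\mathcal K(x,y)=\sum_RK_\rho(x-Ry)$, where $R$ runs over the group generated by the reflections in the faces of $\Omega$. Since $|x-Ry|\ge|x-y|$ on $\Omega^2$, the function $\Psi$ is smooth off the diagonal. By symmetry, it satisfies the Neumann condition in both variables.

Let $\varphi(u,x)$ be either $1$ or a smooth function that vanishes within distance $\rho$ of $\partial\Omega$. Apply It\^o's formula to $\varphi(u,X_u)\Psi(X_u,Y_u)$ on $[s,T\wedge s']$. There are no boundary terms. The drift is $\varphi\mathcal K$ plus a remainder bounded by $C\|\varphi\|_{C^2}(\Psi+|\nabla\Psi|)$. At each fixed time, $Y_u$ is independent of $X_u$ and has a bounded density, so $\E(\Psi+|\nabla\Psi|)\le C\rho$. Therefore
\begin{equation}\label{e:ito}
\E[\varphi(T,X_T)\Psi(X_T,Y_T);s<T\le s']=\E\int_s^{T\wedge s'}\varphi\mathcal K\,du+O(\rho\|\varphi\|_{C^2}).
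\end{equation}
The quantity $\E[\mathcal K(X_u,Y_u)\mid X_u]$ is an average of $p(\cdot,u)$ over points within $\rho$ of $X_u$. Also, $\Psi\ge\psi(r)$ at time $T$, and $\PP(T=s)\le Cr^n$. Taking $\varphi=1$ gives \eqref{e:m1} and \eqref{e:m2}.

For \eqref{e:m3}, let $\ell=\rho^{1/3}$ and extend $F$ by projection onto $[s,s']\times\Omega$. Let $\varphi$ be the mollification at scale $\ell$ of
\[
(F-\|F\|_\alpha\ell^\alpha)_+\,1\{\operatorname{dist}(x,\Omega^c)\ge2\ell\}.
\]
Then $0\le\varphi\le F$ and $\|\varphi\|_{C^2}\le C\|F\|_\alpha\ell^{-2}$. Outside a boundary layer of width $3\ell$, we have $\varphi\ge F-2\|F\|_\alpha\ell^\alpha$. By (H1), the expected time that $X$ spends in this layer is $O(\ell)$.

On the left of \eqref{e:ito}, $\Psi=\psi(r)$ wherever $\varphi\neq0$. On the right, extend the integral to $s'$. By the strong Markov property and (H1), this adds at most
\[
C\|F\|_\alpha\,\PP(T\le s')\int_0^t\min\{\rho^{-n},u^{-n/2}\}\,du\le C\|F\|_\alpha c_r\Gamma(\rho)\le C\|F\|_\alpha\rho.
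\]
Since $F(T,Y_T)\ge\varphi(T,X_T)-\|F\|_\alpha r^\alpha$, inequality \eqref{e:m3} follows.
\end{proof}

We need two further estimates. The first is
\begin{equation}\label{e:second}
\E[H_{[s,s']}(X)^2\mid X_s]\le Cc_r^2(s'-s+\rho)^2.
\end{equation}
Indeed, the left side is the probability that $X$ meets both of two independent agents. For each order of the two meetings, apply \eqref{e:m1}, restart at the first meeting, and apply \eqref{e:m1} again.

The second is that, for fixed $0<s<s'$,
\begin{equation}\label{e:quench}
H_{[s,s']}(x)\ge c\,c_r\quad\text{for every continuous path }x.
\end{equation}
Indeed, the expected time that $Y$ spends within distance $r$ of $x$ is at least $cr^n$. By the strong Markov property, it is at most $H_{[s,s']}(x)\int_0^t\min\{1,Cr^nu^{-n/2}\}du\le CH_{[s,s']}(x)\,r^n/c_r$.

\begin{lemma}\label{l:iso}
Fix $0<s<t$ and $\eta>0$, and let $X$ have law $\QQ$. Then $H_{[s,t]}(X)\ge c_r(\Lambda^-(s,t)-\eta)$ w.o.p. Moreover, for large $N$, $H_{[s,t]}(X)\le c_r(\Lambda^-(s,t)+\eta)$ with probability at least $c$.
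\end{lemma}

\begin{proof}
Let $M=\lceil\kappa^2\rceil$, $\delta=(t-s)/M$, $\delta'=\delta/\kappa$ and $u_k=s+k\delta$. Write $\E_k$ for expectation given $X$ up to time $u_k$. Put
\[
\Phi_k=H_{[s,u_k]}(X),\qquad\xi_k=(\Phi_{k+1}-\Phi_k)/c_r,\qquad\zeta_k=H_{[u_k,u_{k+1}]}(X)/c_r.
\]
Then $0\le\xi_k\le\zeta_k$, and $\E_k\zeta_k^2\le C\delta^2$ by \eqref{e:second}.

To bound $\xi_k$ from below, count the paths $Y$ that meet $X$ during $[u_k+\delta',u_{k+1}]$, and subtract those that also met it during $[s,u_k]$. Given its past up to $u_k$, the density of $Y$ at time $u_k+\delta'$ is at most $\kappa^Cp$. So \eqref{e:m3} with $F=1$ and \eqref{e:m1} give
\[
\E_k\xi_k\ge\Lambda^-(u_k+\delta',u_{k+1})-C\rho^{\alpha/3}-\kappa^C\Phi_k.
\]
On the event $\Phi_M\le c_r\Lambda^-(s,t)$, these bounds sum to at least $\Lambda^-(s,t)-o(1)$. By \eqref{e:mart}, the first claim fails with probability at most $e^{-c\kappa^2}$.

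Next, \eqref{e:m2} gives $\E_k\zeta_k\le\delta p(X_{u_k},u_k)+o(\delta)$ uniformly, and $\sum_k(\zeta_k-\E_k\zeta_k)\to0$ in $L^2$. Choose a continuous path along which the integral of $p$ is at most $\Lambda^-(s,t)+\eta/2$. It exists by uniform continuity: follow piecewise constant near-minimizers, joined quickly by segments. By (H3), $X$ stays in a fixed thin tube around this path with positive probability. Since $H_{[s,t]}(X)\le c_r\sum_k\zeta_k$, the second claim follows.
\end{proof}

\subsection*{B. Growth of the set of records}
Write $S(s)=S_i(s,t)$. This set is $\cG_s$-measurable and grows as $s$ decreases. An agent that meets a member of $S(s)$ during $[s',s]$ belongs to $S(s')$. Given $\cG_s$, the paths are independent, and the law of $X^j$ on $[0,s-u]$ has density
\begin{equation}\label{e:bridge}
q(s-u,X^j_{s-u};s,X^j_s)/p(X^j_s,s)
\end{equation}
with respect to $\QQ$. For $s$ away from $0$, this density lies between two positive constants if $u$ is fixed, and it is at most $\kappa^C$ if $u\ge c\kappa^{-3}$.

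\begin{lemma}\label{l:crude}
Fix $0<s'<s\le t$, an integer $A\ge1$ and $c'>0$. Let $m\ge c'\kappa$ be deterministic. Then $|S(s)|\ge m$ implies $|S(s')|\ge\min\{\kappa^Am,N(1-\kappa^{-2})\}$ w.o.p.
\end{lemma}

\begin{proof}
We prove two statements for every fixed interval and integer $m$.
\begin{itemize}
\item[(a)] If $c'\kappa\le m\le N\kappa^{-3/2}$, then $|S(s)|\ge m$ implies $|S(s')|\ge c\kappa m$ w.o.p.
\item[(b)] If $m=\lfloor N\kappa^{-3/4}\rfloor$, then $|S(s)|\ge m$ implies $|S(s')|\ge N(1-\kappa^{-2})$ w.o.p.
\end{itemize}
The lemma follows by splitting the interval into $A+3$ parts. Indeed, $A+1$ uses of (a) reach $\min\{\kappa^Am,\lfloor N\kappa^{-3/2}\rfloor\}$. From the second value, one more use of (a) allows us to apply (b).

Condition on $\cG_s$ and select $m$ members of $S(s)$. Count only meetings in the first half of $[s',s]$, and let $H$ refer to this half. Reveal the selected paths one at a time. Let $A_j$ be the set of paths that meet one of the first $j$, and let $\phi_j=\QQ(A_j)$. Given the selected paths, the other agents lie in $A_m$ independently. By \eqref{e:bridge}, each does so with probability at least $c\phi_m$, and fails to do so with probability at most $C(1-\phi_m)$. By the Chernoff and Hoeffding bounds, it suffices to show w.o.p.\ that $\phi_m\ge cmc_r$ in (a), and that $1-\phi_m\le\kappa^{-3}$ in (b).

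(a) By \eqref{e:quench}, $\phi_j-\phi_{j-1}\ge c_1c_r-o_j$ for a constant $c_1>0$, where $o_j$ is the $\QQ$-measure of the paths in $A_{j-1}$ that meet the $j$-th path. By Fubini's theorem, Cauchy--Schwarz and \eqref{e:second},
\[
\E[o_j\mid\text{past}]\le C\int_{A_{j-1}}H\,d\QQ\le Cc_r\sqrt{\phi_{j-1}}.
\]
Call step $j$ bad if $\phi_{j-1}\le mc_r$ and $o_j>c_1c_r/2$. Each step is bad with conditional probability at most $C\kappa^{-1/4}$. So at least half the steps are bad with probability at most $2^m(C\kappa^{-1/4})^{m/2}\le e^{-c\kappa\log\kappa}$. Otherwise $\phi_m\ge\min\{1,c_1/4\}mc_r$.

(b) Let $\xi_j=(\phi_j-\phi_{j-1})/(1-\phi_{j-1})$ while $1-\phi_{j-1}>\kappa^{-3}$, and let $\xi_j=c_r$ afterwards. Applying \eqref{e:quench} to each path outside $A_{j-1}$ shows that the conditional mean of $\xi_j$ is at least $cc_r$. By \eqref{e:second}, its conditional second moment is at most $C\kappa^6c_r^2$. Hence \eqref{e:mart} gives $\sum_j\xi_j\ge c\kappa^{1/4}$ w.o.p. If $1-\phi_m>\kappa^{-3}$ on this event, then $1-\phi_m=\prod_j(1-\xi_j)\le e^{-c\kappa^{1/4}}$, a contradiction for large $N$.
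\end{proof}

The next lemma gives the exact growth rate.

\begin{lemma}\label{l:sharp}
Fix $0<t_1<t_2<t_3\le t$ and $\eta>0$. There is an integer $A$ such that $|S(t_3)|\ge\kappa^{A+1}$ implies w.o.p.
\[
|S(t_1)|\ge\min\{e^{\kappa(\Lambda^+(t_1,t_2)-\eta)},\,N\kappa^{-A-1}\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: discretization.} Let $M=\lceil\kappa^2\rceil$, $\delta=(t_2-t_1)/M$, $\delta'=\delta/\kappa$ and $s_k=t_2-k\delta$. Partition $\Omega$ into cubic cells $Q$ of side $h=1/\lceil\kappa^B\rceil$. We will choose $B$ first and then $A$. Exponents denoted by $C$ depend on neither.

Choose a continuous path $\omega$ with $\int_{t_1}^{t_2}p(\omega(u),u)du\ge\Lambda^+(t_1,t_2)-\eta/4$. Let $\underline p_k$ be the minimum of $p(z,u)$ over $|z-\omega(s_k)|\le3\ell$ and $u\in[s_{k+1},s_k]$. Fix $\ell>0$ so small that $\sum_k\delta\underline p_k\ge\Lambda^+(t_1,t_2)-\eta/2$ for large $N$. Let $\Omega_k$ be the union of the cells that meet the ball of radius $\ell$ about $\omega(s_k)$. Define
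\begin{gather*}
g_k=(1-3/\kappa)\,\kappa\delta\underline p_k,\qquad m_0=\kappa^A,\qquad m_{k+1}=(1+g_k)m_k,\\
\mu_k(\cdot)=\QQ\big(X_{s_k}\in\cdot\,,\ X_{s_l}\in\Omega_l\text{ for }0\le l<k\big).
\end{gather*}
By (H3), $\mu_k(\Omega)\ge c_0>0$. By the Markov property, $\mu_{k+1}(Q)=\int_{\Omega_k}\hat q_k(y,Q)\mu_k(dy)$, where
\[
\hat q_k(y,Q)=\int_Q\frac{p(x,s_{k+1})\,q(s_{k+1},x;s_k,y)}{p(y,s_k)}\,dx.
\]
Let $n_k(Q)$ be the number of members of $S(s_k)$ that lie in $Q$ at time $s_k$. We control the deficit
\[
d_k=\sum_Q\big(\mu_k(Q)-n_k(Q)/m_k\big)_+.
\]
Given $\cG_{t_3}$, the members of $S(t_3)$ lie in $Q$ at time $t_2$ independently, each with probability at least $c\mu_0(Q)\ge ch^n$. For $A$ large, Chernoff's bound shows that $|S(t_3)|\ge\kappa^{A+1}$ implies $d_0=0$ w.o.p.

\emph{Step 2: the mean number of meetings.} Fix $k<M$ with $m_k\le N\kappa^{-A}$, and write $y_l=X^l_{s_k}$. From each cell $Q\subset\Omega_k$, select $\min\{n_k(Q),\lfloor m_k\mu_k(Q)\rfloor\}$ members of $S(s_k)$, in order of their labels. The resulting set $J$ is $\cG_{s_k}$-measurable, and $|J|\le m_k$. For $A$ large we have, w.o.p.,
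\begin{equation}\label{e:lln}
\sum_{l\notin J}\frac{q(u,z;s_k,y_l)}{p(y_l,s_k)}\ge N(1-2/\kappa)\quad\text{for all }z\in\Omega,\ u\in[s_{k+1},s_k-\delta'].
\end{equation}
To see this, first sum over all $l$. The terms are independent, have mean $1$, and have H\"older norm at most $\kappa^C$ in $(u,z)$. Hoeffding's inequality on a net of $\kappa^C$ points gives the lower bound $N(1-1/\kappa)$. Removing $J$ costs at most $N\kappa^{C-A}$.

Condition on $\cG_{s_k}$ and assume \eqref{e:lln}. Fix a cell $Q$. For $j\in J$ and $l\notin J$, let $\chi_{jl}$ indicate that $X^l_{s_{k+1}}\in Q$ and that $l$ meets $j$ during $[s_{k+1},s_k-\delta']$. Use the notation of Lemma \ref{l:meet}, with $X$ started from $x$ at time $s_{k+1}$. By \eqref{e:bridge} and the strong Markov property,
\[
\E\chi_{jl}=\int_Qp(x,s_{k+1})\,\E_x\Big[\frac{q(T,X_T;s_k,y_l)}{p(y_l,s_k)}\,\frac{q(T,Y_T;s_k,y_j)}{p(y_j,s_k)};\,T\le s_k-\delta'\Big]dx.
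\]
Sum over $l$ using \eqref{e:lln}, and apply \eqref{e:m3} to $F(u,z)=q(u,z;s_k,y_j)$, for which $\|F\|_\alpha\le\kappa^C$. If $|z-y_j|\le\ell$, then $p(z,u)\ge\underline p_k$. Otherwise $F(u,z)\le\kappa^Ce^{-c\kappa^2}$ by (H1). The Chapman--Kolmogorov equation thus gives
\[
\E_x[F(u,X_u)p(X_u,u)]\ge\underline p_k\,q(s_{k+1},x;s_k,y_j)-\kappa^Ce^{-c\kappa^2}.
\]
Since $N(1-2/\kappa)c_r(\delta-\delta')\underline p_k\ge g_k$, we obtain
\begin{equation}\label{e:mean}
\sum_{l\notin J}\E\chi_{jl}\ge g_k\,\hat q_k(y_j,Q)-N^{-c}.
\end{equation}

\emph{Step 3: concentration.} Reveal the paths of $J$ one at a time. Let $\Phi_j$ be the expected number, given the first $j$ paths, of agents $l\notin J$ with $\chi_{j'l}=1$ for some $j'\le j$. The increments of $\Phi$ are nonnegative. By \eqref{e:second} and \eqref{e:bridge}, their conditional second moments are at most $\kappa^CN^2c_r^2\le\kappa^{C}$.

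The same two estimates show that $\E[\chi_{jl}\mid X^l]$ has $L^2$ norm at most $\kappa^Cc_r$. Let $\pi_l$ be the conditional probability that $l$ was counted before step $j$, so that $\sum_l\pi_l=\Phi_{j-1}$. Two uses of Cauchy--Schwarz give
\[
\E[\Phi_j-\Phi_{j-1}\mid\text{past}]\ge\sum_l\big(\E\chi_{jl}-\kappa^Cc_r\sqrt{\pi_l}\big)\ge\sum_l\E\chi_{jl}-\kappa^{C}\sqrt{\Phi_{j-1}/N}.
\]
If $\Phi_{|J|}\le m_k$, the last term is at most $\kappa^{C-A/2}$. Also $\sqrt{m_k}\le\kappa^{-A/2}m_k$. Hence \eqref{e:mart} and \eqref{e:mean} give, w.o.p.,
\[
\Phi_{|J|}\ge g_k\sum_{j\in J}\hat q_k(y_j,Q)-\kappa^{C-A/2}m_k.
\]
This inequality is trivial if $\Phi_{|J|}>m_k$, because $g_k\le1$.

Given the paths of $J$, the agents $l$ are counted independently, and each counted agent lies in $S(s_{k+1})$. In addition, each $j\in J$ itself lies in $Q$ at time $s_{k+1}$ with probability $\hat q_k(y_j,Q)$, independently over $j$. Chernoff's bound with deviation $\kappa\sqrt{m_k}$, applied to both counts, gives w.o.p.
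\begin{equation}\label{e:step}
n_{k+1}(Q)\ge(1+g_k)\sum_{j\in J}\hat q_k(y_j,Q)-\kappa^{C-A/2}m_k.
\end{equation}
The estimates are uniform, so \eqref{e:step} holds w.o.p.\ for all cells and all such $k$ simultaneously.

\emph{Step 4: iteration.} The cell masses of $1_{\Omega_k}\mu_k$ and $m_k^{-1}\sum_{j\in J}\delta_{y_j}$ differ in total by at most $d_k+h^{-n}/m_k$. By (H2), $\hat q_k(y,\cdot)$ varies by at most $\kappa^Ch^\alpha$ in total variation as $y$ ranges over a cell. Since $\hat q_k$ is a Markov kernel, \eqref{e:step} gives
\[
d_{k+1}\le d_k+\kappa^Ch^\alpha+\kappa^{C-A/2}h^{-n}\le d_k+\kappa^{-3},
\]
once $B$ and then $A$ are large enough. Let $k_*$ be the first $k$ with $k=M$ or $m_k>N\kappa^{-A}$. Then $d_{k_*}=O(1/\kappa)$, so
\[
|S(t_1)|\ge m_{k_*}\big(\mu_{k_*}(\Omega)-d_{k_*}\big)\ge c_0m_{k_*}/2.
\]
Finally, $g_k=O(1/\kappa)$ gives $\log m_M\ge(1-o(1))\kappa\sum_k\delta\underline p_k$. The claim follows in both cases.
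\end{proof}

\subsection*{C. Proof of Theorem \ref{t:spread}}
Write $H=H_{[s,t]}$.

(i) Given $X^i$, the number of agents that meet $i$ during $[s,t]$ is binomial with parameters $N-1$ and $H(X^i)$. For every $\theta>0$, it is below $c'\kappa$ with probability at most
\[
\exp\big(\theta c'\kappa-(1-e^{-\theta})(N-1)H(X^i)\big).
\]
Use Lemma \ref{l:iso}, and take $\theta$ large and then $c'$ small. This gives $\PP(|S(s)|<c'\kappa)\le N^{-\beta\Lambda^-(s,t)+\eta/2}$.

Now let $\Delta$ and $\eta'$ be small, and let $A$ be given by Lemma \ref{l:sharp} for $(t_1,t_2,t_3)=(\tau+\Delta,s-2\Delta,s-\Delta)$ and $\eta'$. Apply Lemma \ref{l:crude} on $[t_3,s]$, then Lemma \ref{l:sharp}, then Lemma \ref{l:crude} on $[\tau,t_1]$. In both uses of Lemma \ref{l:crude}, take the exponent $A+1$. We find that $|S(s)|\ge c'\kappa$ implies w.o.p.
\[
|S(\tau)|\ge\min\{e^{\kappa(\Lambda^+(t_1,t_2)-\eta')},N(1-\kappa^{-2})\}.
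\]
This proves (i).

(ii) Fix $\epsilon>0$ and put $\theta=(1+2\epsilon)\kappa$. For the meeting time $T$ of Lemma \ref{l:meet}, started at any time $u$, inequality \eqref{e:m1} gives for large $N$
\[
\E[e^{-\theta\Lambda^+(u,T)};T\le t]=\int_0^\infty\theta e^{-\theta z}\,\PP\big(\Lambda^+(u,T)\le z,\,T\le t\big)dz\le c_r\Big(\frac1\theta+C\rho\Big)\le\frac1{(1+\epsilon)N}.
\]
Fix distinct agents $j_0,\dots,j_m=i$. Let $T_0=0$, and let $T_l$ be the first meeting of $j_{l-1}$ and $j_l$ from time $T_{l-1}$ on. These agents form a chain during $[0,u]$ exactly when $T_m\le u$. Agent $j_l$ is independent of its predecessors. The strong Markov property and Markov's inequality therefore give
\begin{equation}\label{e:chain}
\PP(T_m\le u)\le e^{\theta\Lambda^+(0,u)}\big((1+\epsilon)N\big)^{-m},\qquad u\le t.
\end{equation}
There are at most $N^m$ such sequences. Take $u=t$ and sum over $m$. Since $\epsilon$ is arbitrary, (ii) follows.

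(iii) Let $h_\pm=c_r(\Lambda^-(s,t)\pm\eta/\beta)$. By Lemma \ref{l:iso}, $H(X^i)\in[h_-,h_+]$ with probability at least $c$. Hence $\PP(\cE_i)\ge c(1-h_+)^{N-1}$. This is the first bound, and it also gives
\begin{equation}\label{e:ratio}
(1-h_-)^{N-2}\le N^{2\eta+o(1)}\PP(\cE_i).
\end{equation}
On $\cE_i$, every chain ending at $i$ is completed by time $s$, and the $N-1-m$ agents outside it avoid $X^i$ during $[s,t]$. By \eqref{e:chain},
\[
\E[|S_i(0,t)|;\cE_i]\le e^{\theta\Lambda^+(0,s)}\sum_{m\ge0}(1+\epsilon)^{-m}(1-h_-)^{N-1-m}\le Ce^{\theta\Lambda^+(0,s)}(1-h_-)^{N-1}.
\]
With \eqref{e:ratio}, this proves the second bound.

For the third, put $H_l=H(X^l)$, and let $H_{12}$ be the $\QQ$-probability of meeting both $X^1$ and $X^2$ during $[s,t]$. Fubini's theorem and \eqref{e:second} give $\E H_{12}\le Cc_r^2$. Given two paths with $H_1,H_2\in[h_-,h_+]$, the other agents avoid both with probability
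\[
(1-H_1-H_2+H_{12})^{N-2}\le\big((1-H_1)(1-H_2)(1+2H_{12})\big)^{N-2}.
\]
So the event $H_{12}\le1/(\kappa N)$ contributes at most $(1+o(1))\PP(\cE_1)^2$ to $\PP(\cE_1\cap\cE_2)$. Its complement has probability at most $C\kappa^3/N$, and contributes at most $C\kappa^3N^{-1}(1-h_-)^{N-2}$. Inequality \eqref{e:ratio} completes the proof. \qed

\end{document}
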